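\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ell}{\mathrm{Ell}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dd}{\mathrm{d}}

\title{When Is Black-Box Variational Inference\\ a Wasserstein Gradient Flow?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box variational inference follows a Euclidean gradient in the parameters of a variational family. Yi and Liu showed that, for Gaussians parameterized by a mean and a scale matrix, this is the Wasserstein gradient flow of the KL divergence within the family. They left general parameter spaces open. We settle the question for regular families of positive densities on $\R^n$, $n\ge2$, that are closed under affine maps. The two flows agree for every target if and only if the family is elliptical and its mean and covariance form a Riemannian submersion to the Bures-Wasserstein space. The criterion is the same for every smooth $f$-divergence with $f''(1)>0$. It is local and allows any finite number of parameters. Consequently, no reparameterization or overparameterization extends the equivalence to Gaussian mixtures or to any other such non-elliptical family. We also prove that, among parameterizations whose moments are smooth on a whole Euclidean space, only $\Sigma=SS^T$ works, with $S$ possibly rectangular, up to rigid motions and unused coordinates.
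\end{abstract}

\section{Introduction}

Variational inference approximates a target distribution $p$ on $\R^n$ by minimizing a divergence over a family $\{q_\theta:\theta\in\Theta\}$. Its black-box form, BBVI \citep{ranganath}, runs gradient descent on $\theta$, so its trajectory depends on how the family is parameterized. A Wasserstein gradient flow \citep{jko,ags} measures steps by the cost of transporting mass. Restricted to the family, it is independent of the parameterization, but computing it generally requires inverting a metric tensor \citep{chenli}.

\citet{yiliu} found a setting where the two coincide. For $q_\theta=\mathcal N(\mu,SS^T)$, the Euclidean gradient flow of the KL divergence in $(\mu,S)$ is the Bures-Wasserstein flow of \citet{lambert}. The equivalence is now known for general functionals of a Gaussian \citep{cnr,hardion}. It uses a redundant parameterization, in which $n^2$ numbers describe one covariance matrix. One might therefore hope that richer families have the same property once enough well-chosen parameters are added. Yi and Liu extend their gradient estimator to such families, and name the corresponding geometry as an open difficulty.

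This paper turns their sufficient condition into a necessary and sufficient one. Our contributions are:
\begin{enumerate}
\item We characterize all pairs of a regular full-rank family of positive densities and a parameterization for which BBVI is the Wasserstein gradient flow (Theorem~\ref{main}). The families are exactly the elliptical ones.
\item We prove the necessity in a stronger form that covers structured families. Every full-rank block of dimension at least two must have an elliptical marginal (Theorem~\ref{block}).
\item We show that the factor parameterization is the only globally smooth solution (Theorem~\ref{unique}).
\end{enumerate}
Sufficiency follows from known facts about elliptical laws. The new parts are necessity and uniqueness.

\section{Background}

Vectors are columns, and all variational distributions have finite second moments. Let $\T$ be the space of smooth functions on $\R^n$ with bounded Hessian. Let $\G_q$ be the closure of $\{\nabla V:V\in C_c^\infty\}$ in $L^2(q;\R^n)$, which is the Wasserstein tangent space at $q$. Multiplying by cutoff functions shows that $\nabla V\in\G_q$ for every $V\in\T$.

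\subsection{Variational Inference}

Let $\Theta$ be an open subset of $\R^d$, where $d$ is arbitrary. Write $\G_\theta=\G_{q_\theta}$ and $U_V(\theta)=\E_{q_\theta}V$. We use two regularity assumptions.
\begin{itemize}
\item[(A1)] The mean $m(\theta)$ and covariance $\Sigma(\theta)$ are $C^3$. There are linear maps $D_\theta:\R^d\to\G_\theta$ such that, for every $V\in\T$, the function $U_V$ is $C^1$ and
\[
\nabla U_V(\theta)=D_\theta^*\nabla V .
\]
\item[(A2)] Each $q_\theta$ has a density that is bounded away from zero on compact sets.
\end{itemize}
The field $D_\theta u$ is the Wasserstein velocity of $q_\theta$ when the parameter moves with velocity $u$. The second part of (A1) holds for every reparameterization $x_\theta=g(z;\theta)$ that is $C^1$ as a map into $L^2$. In that case $D_\theta u$ is the projection of $\E[\partial_u g\mid x_\theta]$ onto $\G_\theta$.

Let $f\in C^2(0,\infty)$ be convex with $f(1)=0$, and put $h(r)=rf'(r)-f(r)$. The divergence $\mathcal D_f(p\|q)=\E_q f(p/q)$ has Wasserstein gradient $w=-\nabla[h(p/q)]$. Call a target \emph{admissible} at $\theta$ if this field exists at $q=q_\theta$ and lies in $\G_\theta$. The path-derivative estimator \citep{roeder,yiliu} has mean $\E[(\partial_\theta g)^Tw(x_\theta)]=D_\theta^*w$. We therefore define the BBVI flow by
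\begin{equation}\label{bbvi}
\dot\theta=-D_\theta^*w .
\end{equation}
This is the Euclidean gradient flow of $\mathcal D_f(p\|q_\theta)$ whenever differentiation under the integral is valid \citep[Proposition 3]{yiliu}.

\subsection{Wasserstein Gradient Flows}

The tangent space of the family is $E_\theta=\Ran D_\theta$. Let $\Pi_\theta$ be the orthogonal projection of $\G_\theta$ onto it. The Wasserstein gradient flow within the family has velocity $-\Pi_\theta w$, whereas \eqref{bbvi} moves $q_\theta$ with velocity $-D_\theta D_\theta^*w$.

We call the parameterized family \emph{$f$-exact} if these velocities agree for every $\theta$ and every admissible target. We call it \emph{exact} if
\begin{equation}\label{exact}
D_\theta D_\theta^*=\Pi_\theta\qquad\text{for all }\theta\in\Theta .
\end{equation}
For an exact family, the two flows agree for every functional with a Wasserstein gradient.

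For a subspace $L\subset\R^n$, let $\Sym(L)$ be the symmetric matrices that vanish on $L^\perp$. The family is \emph{full-rank on $L$} if every $E_\theta$ contains the fields $b+Ax$ with $b\in L$ and $A\in\Sym(L)$. It is \emph{full-rank} if this holds for $L=\R^n$.

\textbf{Remark 1.} Full rank is an infinitesimal form of closure under affine maps. It holds for location-scale families with a full scale matrix, for Gaussian mixtures with free means and covariances, and for generators that end in a trainable affine layer. It is preserved, together with (A1) and (A2), under composition with any $C^3$ submersion from an open subset of any $\R^{d'}$ to $\Theta$.

\section{Elliptical Wasserstein Gradient Flows}

In this section we first extend the Gaussian equivalence to elliptical families. We then state that no further extension is possible in the full-rank setting.

\subsection{Black-Box Variational Inference on Elliptical Families}

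Let $\xi$ be an orthogonally invariant law with identity covariance. Write $\Ell_\xi(m,\Sigma)$ for the law of $m+\Sigma^{1/2}z$, $z\sim\xi$. Examples are Gaussians and Student distributions with more than two degrees of freedom. The Bures-Wasserstein metric on pairs $(m,\Sigma)$ is
\[
\|(b,\,A\Sigma+\Sigma A)\|^2=|b|^2+\tr(A\Sigma A),\qquad A=A^T .
\]

\begin{proposition}\label{suff}
Let $k\ge n$ and $q_\theta=\Ell_\xi(\mu,SS^T)$, where $\theta=(\mu,S)$ and $S\in\R^{n\times k}$ has rank $n$. This family satisfies (A1), is full-rank and is exact. Under \eqref{bbvi},
\[
\dot\mu=-\E_{q_\theta}w,\qquad
\dot\Sigma=-\E_{q_\theta}\big[w(x)(x-\mu)^T+(x-\mu)w(x)^T\big].
\]
Moreover, $q_{\theta-\tau D_\theta^*w}=(\mathrm{id}-\tau\Pi_\theta w)_\#q_\theta$ for every step size $\tau$.
\end{proposition}

The proof is in Appendix~\ref{a:suff}. The equivalence of \citet{yiliu} is the case of Gaussian $\xi$, $k=n$ and $f=-\log$.

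\subsection{The Characterization}

\begin{theorem}\label{main}
Let $n\ge2$, let $\Theta\subset\R^d$ be open and connected, and let $\{q_\theta\}$ be a full-rank family satisfying (A1) and (A2). Fix $f$ with $f''(1)>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] The family is $f$-exact.
\item[(ii)] The family is exact.
\item[(iii)] There is a single $\xi$ such that $q_\theta=\Ell_\xi(m(\theta),\Sigma(\theta))$ for all $\theta$, and $\theta\mapsto(m(\theta),\Sigma(\theta))$ is a Riemannian submersion from the Euclidean metric to the Bures-Wasserstein metric.
\end{enumerate}
\end{theorem}

The set $\Theta$ may be an arbitrarily small ball. We assume neither that the family contains Wasserstein geodesics nor that its members are determined by two moments. The main step holds in the following more general form.

\begin{theorem}\label{block}
Let $\Theta$ be open and connected, and let $\{q_\theta\}$ be exact and satisfy (A1) and (A2). Suppose it is full-rank on a subspace $L$ with $\dim L\ge2$. Then the marginals of $q_\theta$ on $L$ are elliptical, with one law $\xi$ common to all $\theta$.
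\end{theorem}

Section~\ref{s:rigid} describes the argument. The proofs are completed in Appendices~\ref{a:block} and~\ref{a:main}.

\subsection{Uniqueness of the Parameterization}

In Proposition~\ref{suff}, $\Theta$ is dense in a Euclidean space and the moments are smooth on all of that space. This property determines the parameterization.

\begin{theorem}\label{unique}
Let $\{q_\theta\}$ be exact and full-rank, and let it satisfy (A1) and (A2). Suppose that $\Theta$ is dense in $\R^d$ and that $m$ and $\Sigma$ extend to $C^2$ maps on $\R^d$. After a rigid motion of $\R^d$, we have $\theta=(\mu,S,\omega)\in\R^n\times\R^{n\times k}\times\R^{d-n-nk}$ for some $k\ge n$, with
\[
m(\theta)=\mu,\qquad \Sigma(\theta)=SS^T .
\]
\end{theorem}

The proof is in Appendix~\ref{a:unique}. In particular, such a parameterization needs at least $n+n^2$ coordinates, which excludes Cholesky factors when $n\ge2$.

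\subsection{Illustrative Examples}

\textbf{Gaussian mixtures.} Consider mixtures of at least two Gaussians on $\R^n$, $n\ge2$, with fixed positive weights and free means and covariances. The third central moment of $x_1$ is a nonzero polynomial in these parameters, so non-elliptical members are dense. By Theorem~\ref{main} and Remark~1, no open part of the family becomes exact under any $C^3$ submersive reparameterization, however many parameters it has. The same holds near any non-elliptical member of a location-scale family, or of a normalizing flow with a final affine layer, provided (A1) and (A2) hold.

\textbf{The hypotheses are needed.}
\begin{enumerate}
\item Let $x_i=\mu_i+s_iz_i$ with $s_i>0$, where $z$ has a positive continuous density and standardized coordinates. Then $D_\theta$ is an isometry, so the family is exact whatever the shape of $z$. Hence Theorem~\ref{main} fails for $n=1$ and fails without full rank. Theorem~\ref{block} fails for $\dim L=1$.
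\item Let $x=\sqrt2(\mu_j+S_jz)$, where $j$ is uniform on $\{1,2\}$ and $z$ is independent and uniform on the centered ball with identity covariance. Restrict to invertible $S_j$ for which the two closed ellipsoids are disjoint. Then $D_\theta$ is an orthogonal direct sum of two operators as in Proposition~\ref{suff}. The family is exact and full-rank but not elliptical, so (A2) cannot be dropped.
\item In Proposition~\ref{suff}, replace $\mu_1$ by $|y|$ with $y\in\R^2\setminus\{0\}$. The family stays exact, so Theorem~\ref{unique} needs the smooth extension.
\end{enumerate}

\section{Rigidity: From Parameter Space to Sample Space}\label{s:rigid}

Throughout this section we assume the hypotheses of Theorem~\ref{block} and put $\ell=\dim L$. We identify an $\ell\times\ell$ matrix $S$ with the linear map that acts as $S$ on $L$ and as the identity on $L^\perp$. We write $\GL^+$ for such matrices with positive determinant.

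\subsection{Linear Deformations and Their Poles}

For $A\in\Sym(L)$ let $F_A(\theta)=\frac12\E_{q_\theta}[x^TAx]$. Exactness and full rank give
\begin{equation}\label{FA}
D_\theta\nabla F_A=Ax,\qquad |\nabla F_A|^2=2F_{A^2}.
\end{equation}
The first consequence is that linear deformations of $q_\theta$ lift to straight lines in $\Theta$.

\begin{lemma}\label{lift}
For $T=I+A$ put $\Phi_T(\theta)=\theta+\nabla F_A(\theta)$. Every point of $\Theta$ has a neighborhood on which $q_{\Phi_T(\theta)}=T_\#q_\theta$ for all sufficiently small $A\in\Sym(L)$.
\end{lemma}

Now fix $\theta_0\in\Theta$ and $V\in\T$. Put $q=q_{\theta_0}$ and $\K=\ker D_{\theta_0}^*\subset\G_q$. For $S\in\GL^+$ define
\begin{equation}\label{N}
N(S)=\min_{v\in\nabla V+\K}\ \E_q|S^{-T}v|^2 .
\end{equation}
Near the identity, this is the squared Wasserstein slope, within the family, of the potential $V\circ S^{-1}$ at $S_\#q$. Exactness lets us compute it in parameter space.

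\begin{lemma}\label{rational}
The function $N$ is rational, and its reduced denominator has no zero in $\GL^+$. For all $S$ in a neighborhood of $I$ and all $A\in\Sym(L)$, there are $c_j\ge0$ and $\lambda_j\in\R$ such that, as rational functions of $t$,
\begin{equation}\label{poles}
N\big((I+tA)S\big)=\sum_{j=1}^d\frac{c_j}{(1+\lambda_jt)^2}.
\end{equation}
\end{lemma}

The poles in \eqref{poles} are real, double and have no residue. The next lemma, which is purely algebraic, shows how restrictive this is.

\begin{lemma}\label{algebra}
Let $\ell\ge2$ and let $N=P/Q$ be a real rational function of an $\ell\times\ell$ matrix, in lowest terms, with $Q\ne0$ on $\GL^+$. Suppose that for all $S$ in an open neighborhood $\U\subset\GL^+$ of $I$ and all symmetric $A$, every complex pole of $t\mapsto N((I+tA)S)$ is real, has order two and has zero residue. Then $Q(T)\ne0$ for every invertible real symmetric $T$.
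\end{lemma}

The vanishing of the residues forces a hypersurface of poles to contain certain tangent lines. One of these lines enters $\GL^+$, where there are no poles. The three lemmas are proved in Appendix~\ref{a:linear}.

\subsection{From Ridge Functions to Elliptical Laws}

For a unit vector $a\in L$, consider the projected gradients of ridge functions,
\[
R_a(\theta)=\big\{\Pi_\theta\nabla[\varphi(a\cdot x)]:\ \varphi\in C^\infty(\R),\ \varphi''\text{ bounded}\big\}\subset E_\theta .
\]

\begin{proposition}\label{ridge}
Every element of $R_a(\theta)$ has the form $(\alpha+\beta\,a\cdot x)\,a$ with $\alpha,\beta\in\R$.
\end{proposition}

The proof, in Appendix~\ref{a:ridge}, has three steps. Lemma~\ref{algebra} shows that the projection of a ridge field is a ridge field. Finite dimensionality makes it a polynomial. Finally, a polynomial velocity of degree two or more would send mass to infinity in finite time. The proposition says that linear regressions along $L$ behave as they do for a Gaussian, and this forces ellipticity.

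\section{Related Works}

\textbf{Bures-Wasserstein geometry.} The submersion $S\mapsto SS^T$ is studied by \citet{takatsu} and \citet{bhatia}. \citet{yiliu} connected it to BBVI. For general functionals of a Gaussian, see the exercises of \citet[Chapter 5]{cnr} and \citet[Lemma B.1]{hardion}. The former also treat Gaussian mixtures, with a Wasserstein metric on the mixing measure. Our metric is on the mixture itself, so the results are consistent. \citet{kim} prove matching discrete-time guarantees for Gaussian BBVI and its Wasserstein counterpart. The Bures geometry of elliptical laws goes back to \citet{gelbrich}. \citet{muzellec} optimize over them through factors, and \citet{amari} show that their Wasserstein scores are quadratic. Proposition~\ref{suff} is a routine consequence of these ideas. We know of no earlier converse that allows arbitrary parameterizations.

\textbf{Reparameterization and natural gradients.} \citet{chenli} and \citet{caucheteux} describe projected Wasserstein flows on general models through a parameter-dependent metric tensor. For the Wasserstein metric, Theorem~\ref{main} says when a change of parameters can remove that tensor. \citet{li} use Nash's embedding theorem to realize mirror flows as gradient flows on submanifolds of Euclidean space. Here the parameter set is open, as it is in unconstrained gradient descent.

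\textbf{Classical tools.} Lemma~\ref{lift} is an instance of the horizontal lifting of geodesics \citep{oneill}. Separating ridge functions by directional derivatives is a standard device \citep{diaconis}. The last step to ellipticity is a version of the characterization by linear regression of \citet{eaton}. Appendix~\ref{a:unique} uses the standard description of representations of the Jordan algebra of symmetric matrices. We prove each of these in the form needed.

\section{Discussion}

For regular full-rank families of positive densities in dimension at least two, BBVI can be a Wasserstein gradient flow precisely when the family is elliptical. The globally smooth parameterizations that achieve this are the factor parameterizations. For other such families, following the Wasserstein flow requires changing the update rule, for example by preconditioning. Our results concern exact equality of the mean dynamics. They do not bound the discrepancy for nearly elliptical families, and they do not address Monte Carlo variance. Exact families without a full-rank block of dimension two are not classified here.

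\appendix

\section{Elliptical Families}

\subsection{Proof of Proposition~\ref{suff}}\label{a:suff}

By polar decomposition, $Mz$ has the law of $(MM^T)^{1/2}z$ for every square matrix $M$. Hence, for symmetric $A$,
\begin{equation}\label{push}
\big(x\mapsto x+t[b+A(x-m)]\big)_\#\Ell_\xi(m,\Sigma)=\Ell_\xi\big(m+tb,\ (I+tA)\Sigma(I+tA)\big).
\end{equation}
The map $(m,\Sigma)\mapsto m+\Sigma^{1/2}z$ is smooth into $L^2$ for $\Sigma\succ0$, which gives (A1). Differentiating \eqref{push} shows that the tangent vector $(b,A\Sigma+\Sigma A)$ has velocity $b+A(x-m)$, whose squared norm is $|b|^2+\tr(A\Sigma A)$. So for any parameterization of an elliptical family, with moment map $\pi=(m,\Sigma)$,
\begin{equation}\label{iota}
D_\theta=\iota\circ\dd\pi_\theta ,
\end{equation}
where $\iota$ is an isometry from the Bures-Wasserstein tangent space onto the affine gradient fields.

For $\theta=(\mu,S)$ we have $\dd\pi_\theta(b,X)=(b,XS^T+SX^T)$. Since $2\langle X,AS\rangle=\tr(A(XS^T+SX^T))$, the orthogonal complement of $\ker D_\theta$ is $\{(b,AS):A=A^T\}$. On this subspace $D_\theta(b,AS)=b+A(x-\mu)$, and norms are preserved. Thus the family is full-rank and \eqref{exact} holds.

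If $\Pi_\theta w=b+A(x-\mu)$, then $D_\theta^*w=(b,AS)$. The normal equations of the projection are
\[
b=\E w,\qquad A\Sigma+\Sigma A=\E\big[w(x)(x-\mu)^T+(x-\mu)w(x)^T\big].
\]
They give the stated ODE. A step of size $\tau$ leads to $(\mu-\tau b,(I-\tau A)S)$, so the last claim is \eqref{push} with $t=-\tau$. \qed

\section{Linear Deformations}\label{a:linear}

\subsection{Proof of Lemma~\ref{lift}}

Let $A_t=A(I+tA)^{-1}\in\Sym(L)$, so that $\dot A_t=-A_t^2$. For small $A$, the solution of $\dot\theta_t=\nabla F_{A_t}(\theta_t)$ starting at $\theta$ stays in $\Theta$ for $0\le t\le1$, locally uniformly in $\theta$. By \eqref{FA},
\[
\ddot\theta_t=-\nabla F_{A_t^2}+\nabla\big(\tfrac12|\nabla F_{A_t}|^2\big)=0 .
\]
Hence the solution at time $1$ is $\Phi_T(\theta)$.

Let $\psi(t,\omega)=\E_{q_{\theta_t}}e^{i\omega\cdot x}$. By (A1) and \eqref{FA}, $\partial_t\psi=(A_t\omega)\cdot\nabla_\omega\psi$. The laws $q_{\theta_t}$ are weakly continuous in $t$ and have bounded second moments. So $\nabla_\omega\psi$ is jointly continuous and $\psi$ is $C^1$. The curve $\omega_t=(I+tA)^{-1}\omega$ satisfies $\dot\omega_t=-A_t\omega_t$, so $\psi(t,\omega_t)$ is constant. This says that $q_{\theta_t}=(I+tA)_\#q_\theta$. \qed

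\subsection{Proof of Lemma~\ref{rational}}

\textbf{1. Analyticity.} Let $B=S^{-1}S^{-T}$, and let $\Pi_\K$ be the orthogonal projection of $L^2(q;\R^n)$ onto $\K$. The operator $\Pi_\K B|_\K$ is coercive, and
\[
N(S)=\langle\nabla V,B\nabla V\rangle-\big\langle\Pi_\K B\nabla V,\ (\Pi_\K B|_\K)^{-1}\Pi_\K B\nabla V\big\rangle .
\]
So $N$ is real analytic on the connected set $\GL^+$.

\textbf{2. A formula in parameter space.} Let $\Phi$ be a $C^1$ map defined near $\theta_0$ with $q_{\Phi(\theta)}=S_\#q_\theta$ and with invertible Jacobian $J$ at $\theta_0$. We claim that
\begin{equation}\label{NJ}
N(S)=|J^{-T}y|^2,\qquad y=\nabla U_V(\theta_0).
\end{equation}
The map $v\mapsto v^S=S^{-T}v\circ S^{-1}$ is an isomorphism from $\G_q$ to $\G_{S_\#q}$, because it sends $\nabla W$ to $\nabla(W\circ S^{-1})$. Differentiating $U_{W\circ S^{-1}}\circ\Phi=U_W$ gives
\[
J^TD_{\Phi(\theta_0)}^*v^S=D_{\theta_0}^*v
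\]
for $v=\nabla W$, and by density for all $v\in\G_q$. So the isomorphism carries $\K$ onto $\ker D^*_{\Phi(\theta_0)}$. Therefore $N(S)$ is the squared distance from $(\nabla V)^S$ to that kernel. By \eqref{exact}, this equals $|D^*_{\Phi(\theta_0)}(\nabla V)^S|^2=|J^{-T}y|^2$.

\textbf{3. A rational factorization.} Fix a diagonal $\ell\times\ell$ matrix $\Lambda$ close to $I$ with distinct diagonal entries. For $R$ near $\Lambda$, solve $RY=YR^T$ for a symmetric $Y$ with unit diagonal. This is a square linear system. At $R=\Lambda$ it reads $(\Lambda_{ii}-\Lambda_{jj})Y_{ij}=0$ for $i<j$, so it is nonsingular. Its solution is therefore rational in $R$ and close to $I$. Thus
\[
R=T_2T_1,\qquad T_1=Y^{-1},\quad T_2=RY,
\]
where $T_1$ and $T_2$ are symmetric, close to $I$ and rational in $R$.

\textbf{4. Rationality.} By Lemma~\ref{lift}, we may apply \eqref{NJ} to $R$ with $\Phi=\Phi_{T_2}\circ\Phi_{T_1}$. Writing $\theta_1=\Phi_{T_1}(\theta_0)$, the Jacobian is $J_2J_1$, where
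\[
J_1=I+\nabla^2F_{T_1-I}(\theta_0),\qquad J_2=I+\nabla^2F_{T_2-I}(\theta_1).
\]
The matrix $J_1$ is affine in $T_1$. For $C\in\Sym(L)$, Lemma~\ref{lift} gives $F_C\circ\Phi_{T_1}=F_{T_1CT_1}$. Differentiating once and twice at $\theta_0$,
\begin{align*}
J_1\nabla F_C(\theta_1)&=\nabla F_{T_1CT_1}(\theta_0),\\
J_1\nabla^2F_C(\theta_1)J_1+\nabla^3F_{T_1-I}(\theta_0)[\nabla F_C(\theta_1)]&=\nabla^2F_{T_1CT_1}(\theta_0).
\end{align*}
Since $F_C$ is linear in $C$, these equations show that $\nabla^2F_C(\theta_1)$ is rational in $(T_1,C)$. Hence $J_2$, and then $N(R)$, is rational in $R$ near $\Lambda$.

Write $N=P/Q$ there, in lowest terms. By Step 1, $QN=P$ throughout $\GL^+$, and also in a complex neighborhood of each of its points. If $Q$ vanished at such a point, then $P$ would vanish on an open piece of the complex hypersurface $\{Q=0\}$. This contradicts coprimality.

\textbf{5. Restriction to lines.} For $S$ near $I$, Step 3 applied to $\Lambda S$ gives $S=\Lambda^{-1}T_2T_1$. Let $\Phi=\Phi_{\Lambda^{-1}}\circ\Phi_{T_2}\circ\Phi_{T_1}$, with Jacobian $J$, and let $H=\nabla^2F_A(\Phi(\theta_0))$. For small $t$, applying \eqref{NJ} to $\Phi_{I+tA}\circ\Phi$ gives
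\[
N((I+tA)S)=|(I+tH)^{-1}J^{-T}y|^2 .
\]
Diagonalizing the symmetric matrix $H$ yields \eqref{poles}. \qed

\subsection{Proof of Lemma~\ref{algebra}}

Call $t\mapsto S_t=(I+tA)S$, with $A$ real symmetric, a horizontal line. Whenever $t$ is real and $I+tA$ is invertible,
\begin{equation}\label{rebase}
S_{t+s}=(I+sA_t)S_t,\qquad A_t=A(I+tA)^{-1}.
\end{equation}
So the same line is also horizontal when based at $S_t$.

Suppose $Q(T)=0$ for an invertible symmetric $T=I+A$. Let $Z$ be an irreducible real factor of $Q$ with $Z(T)=0$. Write $Q=Z^\kappa Q_1$ with $Z\nmid Q_1$, so that $N=\gamma/Z^\kappa$ with $\gamma=P/Q_1$.

\textbf{1. There is a smooth real pole.} Let $\mathcal Y$ be the set of complex zeros of $Z$ at which $\dd Z=0$ or $PQ_1=0$. Over $\mathbb C$, the polynomial $Z$ is squarefree and coprime to $PQ_1$. Hence $\dim\mathcal Y\le\ell^2-2$. The matrices $(I+tA)^{-1}S'$, with $S'\in\mathcal Y$, $t\in\mathbb C$ and $I+tA$ invertible, therefore lie in a proper algebraic subset. Choose a real $S_0\in\U$ outside this subset and very close to $I$.

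The polynomial $t\mapsto Z(I+tA)$ is nonzero at $0$ and vanishes at $1$. By Hurwitz's theorem, $Z((I+tA)S_0)$ has a complex root $t_*$ near $1$. Then $S_*=(I+t_*A)S_0$ is invertible and lies outside $\mathcal Y$. In particular $P(S_*)\neq0$, so $t_*$ is a pole along this line. By hypothesis it is real.

Near the real matrix $S_*$, the real zero set $\Gamma$ of $Z$ is thus a smooth hypersurface, and $\gamma$ is analytic and nonzero. For $(S,C)$ near $(S_*,A_{t_*})$, with $C$ symmetric, the line $(I+tC)S$ meets $\U$ at $t=-t_*$. By \eqref{rebase}, all poles of $N$ along it are double and have zero residue.

\textbf{2. The residue identity.} For $S\in\Gamma$, consider the linear form $\sigma_S(C)=\dd Z_S(CS)$ on symmetric matrices. It cannot be zero for all $S$ in an open piece of $\Gamma$. Otherwise the vector fields $S\mapsto CS$, and hence their Lie brackets, would be tangent to $\Gamma$. But symmetric matrices and their commutators span all matrices, and $S$ is invertible. So we may move $S_*$ slightly within $\Gamma$ and shrink $\Gamma$ to ensure that $\sigma_S\ne0$ on $\Gamma$.

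Fix $S\in\Gamma$, and take $C$ near $A_{t_*}$ with $\sigma_S(C)\ne0$. Let $\zeta(t)=Z((I+tC)S)$, and use primes for derivatives along this line. The pole of $\gamma/\zeta^\kappa$ at $t=0$ has order $\kappa$, so $\kappa=2$. Its residue is $(\gamma'\zeta'-\gamma\zeta'')/(\zeta')^3$. Therefore
\[
G(S,C):=\gamma(S)\,\dd^2Z_S(CS,CS)-\dd\gamma_S(CS)\,\dd Z_S(CS)
\]
vanishes for a nonempty open set of symmetric $C$. It is a polynomial in $C$, so it vanishes for all symmetric $C$ and all $S\in\Gamma$. Since $\dd Z\ne0$ on $\Gamma$, we can write $G(S,C)=b(S,C)Z(S)$ for $S$ near $S_*$, with $b$ smooth.

\textbf{3. A line of poles enters $\GL^+$.} The symmetric matrices supported in the upper left $2\times2$ block form a space of dimension three. The kernel of $\sigma_{S_*}$ in this space has dimension at least two. So it contains a matrix $C$ whose block is not scalar. The two eigenvalues of the block are distinct, and hence $C$ has a simple nonzero eigenvalue.

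Let $S_t=(I+tC)S_*$, $C_t=C(I+tC)^{-1}$ and $\zeta(t)=Z(S_t)$. By \eqref{rebase} and Step 2, for small $t$,
\[
\gamma\zeta''-\gamma'\zeta'=b(S_t,C_t)\,\zeta,\qquad \zeta(0)=\zeta'(0)=0 .
\]
This is a linear ODE with nonzero leading coefficient, so $\zeta$ vanishes near $0$. Being a polynomial, it vanishes identically. On the other hand, $\det S_t=\det(I+tC)\det S_*$ has a simple real root and so takes both signs. Hence $Q$ has a zero in $\GL^+$, a contradiction. \qed

\section{Ridge Functions and Ellipticity}

\subsection{Proof of Proposition~\ref{ridge}}\label{a:ridge}

\textbf{1. Ridge fields project to ridge fields.} Take $V=\varphi(a\cdot x)$ and $\theta_0=\theta$ in \eqref{N}, and let $v=\Pi_\theta\nabla V$. By Lemmas~\ref{rational} and~\ref{algebra}, the only possible pole of $N(I+taa^T)$ is $t=-1$. So \eqref{poles} reduces to $c_0+c_1(1+t)^{-2}$. Put $s=(1+t)^{-2}$, and write $u^\perp$ for the component of a field $u$ orthogonal to $a$. With norms taken in $L^2(q_\theta)$, we obtain
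\[
\min_{u\in\nabla V+\K}\big(\|u^\perp\|^2+s\|a\cdot u\|^2\big)=c_0+c_1s\qquad\text{for all }s>0 .
\]
Choosing $u=\nabla V$ and letting $s\to0$ gives $c_0=0$. The field $v$ is the minimizer at $s=1$. So the affine function $\|v^\perp\|^2+s\|a\cdot v\|^2$ dominates $c_1s$ on $(0,\infty)$ and touches it at $s=1$. The two functions are therefore equal, and $v^\perp=0$.

By (A2), convergence in $L^2(q_\theta)$ implies convergence in $L^2_{\mathrm{loc}}$. Hence $v\in\G_\theta$ is curl-free as a distribution on $\R^n$. For $b\perp a$ this gives $\partial_b(a\cdot v)=\partial_a(b\cdot v)=0$. Thus $v=\eta(a\cdot x)\,a$ for some $\eta\in L^2_{\mathrm{loc}}(\R)$, which we call the profile of $v$.

\textbf{2. Profiles are polynomials of degree less than $d$.} Fix $\theta$. Call $a$ exceptional if some element of $R_a(\theta)$ has a profile that is not such a polynomial. Suppose there are $d+1$ pairwise non-parallel exceptional directions $a_0,\dots,a_d$, with offending profiles $\eta_j$. Since $\dim E_\theta\le d$, there is a linear relation
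\[
\sum_{j=0}^d r_j\,\eta_j(a_j\cdot x)\,a_j=0,
\]
and we may assume $r_0\ne0$. For each $j\ge1$ choose $b_j\perp a_j$ with $b_j\cdot a_0\ne0$. Applying $\partial_{b_1}\cdots\partial_{b_d}$ gives $\eta_0^{(d)}=0$, a contradiction.

So only finitely many directions are exceptional. Since $\ell\ge2$, the others are dense in the unit sphere of $L$. For fixed $\varphi$, the map $a\mapsto\Pi_\theta\nabla[\varphi(a\cdot x)]$ is continuous by dominated convergence. The polynomial fields of degree less than $d$ in $E_\theta$ form a closed subspace. Hence no direction is exceptional.

\textbf{3. The marginal equation.} Fix $a$, $\theta$ and $u\in\R^d$. For small $t$, let $\rho_t$ be the law of $a\cdot x$ under $q_{\theta+tu}$. Let $\eta_t$ be the profile of the orthogonal projection of $D_{\theta+tu}u$ onto $R_a(\theta+tu)$. The remainder of this projection lies in $E_{\theta+tu}$ and is orthogonal to $R_a(\theta+tu)$. It is therefore orthogonal to every $\nabla[\varphi(a\cdot x)]$. So (A1) gives
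\begin{equation}\label{marg}
\frac{\dd}{\dd t}\int\varphi\,\dd\rho_t=\int\varphi'\eta_t\,\dd\rho_t ,
\end{equation}
and the left side is continuous in $t$.

The coefficients of $\eta_t$ are also continuous in $t$. To see this, take $\varphi_i'(s)=s^i\chi_0(s)$ for $0\le i<d$, where $\chi_0\ge0$ is a nonzero bump function. Then \eqref{marg} is a linear system for the coefficients. Its matrix $(\int s^{i+j}\chi_0\,\dd\rho_t)_{i,j}$ is continuous in $t$, and is positive definite by (A2).

\textbf{4. Profiles are affine.} Fix $a$, and let $\nu<d$ be the largest degree of a profile in $R_a(\theta)$ over all $\theta\in\Theta$. Suppose $\nu\ge2$. Choose $\theta$ and $u$ so that $D_\theta u\in R_a(\theta)$ has a profile of degree $\nu$ with positive leading coefficient. By Step 3 and the maximality of $\nu$, there are $c,\delta>0$ and $R\ge1$ with
\[
\eta_t(s)\ge cs^2\qquad\text{for }s\ge R,\quad 0\le t\le\delta .
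\]
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,R]$ and to $1$ on $[2R,\infty)$. For $K>0$ put $\varphi(s)=\chi(s)e^{-K/s}$, extended by zero for $s\le R$. Then $0\le\varphi\le1$ and $\varphi'\eta_t\ge cK\varphi$. Fix $M\ge2R$ with $1/M<c\delta$. By \eqref{marg},
\[
1\ge\int\varphi\,\dd\rho_\delta\ge e^{cK\delta}\int\varphi\,\dd\rho_0\ge e^{K(c\delta-1/M)}\rho_0([M,\infty)).
\]
The last probability is positive by (A2). Letting $K\to\infty$ gives a contradiction. \qed

\subsection{Proof of Theorem~\ref{block}}\label{a:block}

Fix $\theta$. Let $X$ be the component of $x\sim q_\theta$ in $L$, and put $z=\operatorname{Cov}(X)^{-1/2}(X-\E X)$. By Proposition~\ref{ridge}, for each $a$ and $\varphi$ there are $\alpha,\beta$ such that
\[
\big[\varphi'(a\cdot X)-\alpha-\beta\,a\cdot X\big]\,a\ \perp\ E_\theta .
\]
Test this against $b+Ax$ with $b\in L$ and $A\in\Sym(L)$. The vector $Aa$ ranges over all of $L$, so the bracket is orthogonal to every affine function of $X$.

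Let $\omega\in L\setminus\{0\}$, and let $b\in L$ be orthogonal to $\omega$. Choose $a$ parallel to $\operatorname{Cov}(X)^{-1/2}\omega$. Then $a\cdot X$ and $\omega\cdot z$ are affine functions of each other. The variable $b\cdot z$ is orthogonal to $1$, to $\omega\cdot z$ and to the bracket. Hence it is orthogonal to $\varphi'(a\cdot X)$. Taking sines and cosines gives
\[
\E\big[(b\cdot z)\,e^{i\omega\cdot z}\big]=0 .
\]
So the characteristic function of $z$ has zero derivative along the spheres of $L$. These are connected because $\ell\ge2$. The law $\xi_\theta$ of $z$ is therefore orthogonally invariant.

It remains to show that $\xi_\theta$ does not depend on $\theta$. In \eqref{marg}, let $m_t$ and $\sigma_t$ be the mean and standard deviation of $\rho_t$. By Proposition~\ref{ridge} we can write $\eta_t(s)=\alpha_t+\beta_t(s-m_t)$. Then $\dot m_t=\alpha_t$ and $\dot\sigma_t=\beta_t\sigma_t$. The characteristic function $\psi(t,\cdot)$ of $\rho_t$ is jointly $C^1$ and satisfies
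\[
\partial_t\psi(t,r)=ir(\alpha_t-\beta_tm_t)\psi(t,r)+\beta_tr\,\partial_r\psi(t,r).
\]
It follows that $e^{-irm_t/\sigma_t}\psi(t,r/\sigma_t)$ is constant in $t$. So the standardized law of $a\cdot x$ is locally constant in $\theta$, and hence constant on $\Theta$. This law is the one-dimensional marginal of $\xi_\theta$, and it determines $\xi_\theta$ by orthogonal invariance. \qed

\subsection{Proof of Theorem~\ref{main}}\label{a:main}

Clearly (ii) implies (i). Assume (i), and fix $\theta$ and $V\in C_c^\infty$. Since $h'(1)=f''(1)>0$, the function $h$ has an increasing local inverse near $1$. For small $\varepsilon>0$ put
\[
r=h^{-1}(c-\varepsilon V),\qquad |c-h(1)|\le\varepsilon\|V\|_\infty .
\]
At the two ends of this range of $c$ we have $r\le1$ and $r\ge1$ respectively. So some $c$ gives $\E_{q_\theta}r=1$. The target $p=rq_\theta$ is admissible and has $w=\varepsilon\nabla V$. Thus $D_\theta D_\theta^*$ and $\Pi_\theta$ agree on a dense subspace of $\G_\theta$, which proves (ii).

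If (ii) holds, Theorem~\ref{block} with $L=\R^n$ shows that the family is elliptical with a single $\xi$. For any full-rank elliptical family, \eqref{iota} shows that $E_\theta$ is the range of $\iota$. So \eqref{exact} is equivalent to $\dd\pi_\theta\,\dd\pi_\theta^*=\mathrm{id}$ for all $\theta$, which says that $\pi$ is a Riemannian submersion. Hence (ii) and (iii) are equivalent. \qed

\section{Globally Smooth Parameterizations}

\subsection{Proof of Theorem~\ref{unique}}\label{a:unique}

For symmetric $A$ let $c_A(\theta)=\frac12\tr(A\Sigma(\theta))$. On $\Theta$ we have $\nabla m_i=D_\theta^*e_i$ and $\nabla c_A=D_\theta^*[A(x-m)]$. Exactness and full rank give
\begin{equation}\label{eik}
\nabla m_i\cdot\nabla m_j=\delta_{ij},\qquad \nabla m_i\cdot\nabla c_A=0,\qquad |\nabla c_A|^2=2c_{A^2}.
\end{equation}
By continuity these identities hold on all of $\R^d$.

\textbf{1. The mean is affine.} Since $\nabla^2m_i\nabla m_i=0$, the flow of $\nabla m_i$ is $\theta\mapsto\theta+t\nabla m_i(\theta)$, defined for all real $t$. Flow maps are diffeomorphisms, so $I+t\nabla^2m_i$ is invertible for every $t$. Hence $\nabla^2m_i=0$. By \eqref{eik}, after a rigid motion we have $\theta=(\mu,y)$, with $m=\mu$ and with $\Sigma$ depending only on $y$.

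\textbf{2. The covariance is quadratic.} Let $A$ be an orthogonal projection and $c=c_A$. Then $|\nabla c|^2=2c$ and $\nabla^2c\,\nabla c=\nabla c$. The flow of $\nabla c$ is therefore $y\mapsto y+(e^t-1)\nabla c(y)$, and it multiplies $c$ by $e^{2t}$. Its Jacobian is invertible for all real $t$, so the eigenvalues of $\nabla^2c$ lie in $[0,1]$.

Thus $c$ is convex and its zero set $C$ is closed and convex. Letting $t\to-\infty$ shows that $y-\nabla c(y)\in C$, so $\operatorname{dist}(y,C)\le\sqrt{2c(y)}$. The reverse inequality holds because $\sqrt{2c}$ is $1$-Lipschitz. Hence $c=\frac12\operatorname{dist}(\cdot,C)^2$.

We claim that $C$ is an affine subspace. Otherwise, take $y$ in its affine hull but outside $C$. Let $y_0$ be the nearest point of $C$ and put $u=y-y_0$. Since $c(y_0+tu)=t^2|u|^2/2$ for $t\ge0$, we have $u^T\nabla^2c(y_0)u=|u|^2$. But $u^T\nabla^2c\,u$ vanishes on the relative interior of $C$, and so on all of $C$ by continuity. This is a contradiction.

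So $c_A$ is a polynomial of degree at most two for each projection $A$, and by linearity for every symmetric $A$. Put the origin at a zero of $c_I$. There $\Sigma=0$, so all $c_A$ and, by \eqref{eik}, all $\nabla c_A$ vanish. Hence $c_A(y)=\frac12y^T\varrho(A)y$, where $\varrho$ is linear, takes symmetric values and satisfies $\varrho(A)^2=\varrho(A^2)$.

\textbf{3. Identifying $\varrho$.} The map $\varrho$ sends projections to projections, and $\varrho(I)=\varrho(A)+\varrho(I-A)$. So every $\varrho(A)$ vanishes on $\ker\varrho(I)$. This kernel gives the coordinates $\omega$. On its orthogonal complement, the projections $P_i=\varrho(e_ie_i^T)$ sum to the identity and so have orthogonal ranges.

By polarization, $\varrho$ preserves the product $AB+BA$. For $j\ge2$, the symmetric operator $W_j=\varrho(e_1e_j^T+e_je_1^T)$ therefore satisfies
\[
W_j^2=P_1+P_j,\qquad W_jP_1+P_1W_j=W_j=W_jP_j+P_jW_j .
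\]
It thus exchanges $\Ran P_1$ and $\Ran P_j$ isometrically, and vanishes on the other ranges. Use these isometries to identify every $\Ran P_j$ with $\Ran P_1\cong\R^k$. Arrange the $n$ components of a vector as the rows of a matrix $S\in\R^{n\times k}$.

Then $\varrho(A)S=AS$ for $A=e_ie_i^T$ and for $A=e_1e_j^T+e_je_1^T$. These matrices generate all symmetric matrices under linear combinations and the product $AB+BA$. So the identity holds for every symmetric $A$. Therefore $\tr(A\Sigma)=\tr(S^TAS)$ for all such $A$, which means $\Sigma=SS^T$. Finally, $k\ge n$ because $\Sigma$ is nonsingular on $\Theta$ by (A2). \qed

\end{document}
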